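# Sharp Thresholds for One-Pass Solution of the Capacitated Transportation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-pass algorithm for the capacitated transportation problem knows the supplies and demands, reads the columns of the capacity matrix in an order of its choice, and leaves at most $L+1$ of the columns it has read undecided. For every $L\ge1$ we determine, up to a factor $1+o(1)$, the largest load at which such an algorithm can guarantee an exact solution with high probability. The capacities are proper in the sense of Hassin and Zemel, with constant 1, and the effective dimensions are polynomially related. If $m$ is the effective number of rows and $L$ is fixed, the threshold is $(L/2)\log\log m/\log m$. If columns must be decided in the order read, it is an explicit multiple of $(\log\log m/\log m)^{1+1/L}$. The lower bounds hold for independent uniform capacities with equal supplies and equal demands. The matching algorithms take linear time.

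## 1. Introduction

Flow problems tend to become easy when their capacities are random. Grimmett and Welsh (1982) found the asymptotic maximum flow in a complete graph. Hassin and Zemel (1985) and Karp, Motwani and Nisan (1993) gave linear time algorithms for random instances of the capacitated transportation problem (CTP), which asks for a solution of

$$\sum_{j\in J}x_{ij}=a_i,\qquad \sum_{i\in I}x_{ij}=b_j,\qquad 0\le x_{ij}\le c_{ij},\qquad i\in I,\ j\in J .$$

Both algorithms return to earlier decisions. Hassin and Zemel observe that the northwest corner rule, which settles each column as it reads it, is likely to fail near the end. They therefore set part of each demand aside and revisit every column. Karp, Motwani and Nisan imitate a solution for the expected capacities and repair the result afterwards.

This paper determines how much of that revisiting can be eliminated. Suppose that supplies are at most $A$, demands are at most $B$, and the total is $M$. Put $m=M/A$ and call $\rho=AB/M$ the *load*. With equal supplies, equal demands and capacities uniform on $[0,1]$, no load above $1/2$ can be carried. We show that a constant load $\rho<1/2$ requires

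$$(1+o(1))\,\frac{\log m}{(1/2-\rho)\,\theta(\rho)}$$

simultaneously undecided columns, where $\theta(\rho)$ is a Cramér–Lundberg exponent. This number also suffices, for unequal supplies and demands and for all the dependent capacities admitted by Hassin and Zemel. We find the threshold load for every smaller number of columns as well, down to two. All these results assume polynomially related dimensions, as specified in Section 2.

To our knowledge, no lower bound for general algorithms of this kind was known. Logarithmic lookahead is known to be critical in admission control; see Spencer, Sudan and Xu (2014), Xu (2015) and Bray (2026). Those papers concern the costs of a queue or a loss system. Work on online allocation, such as Devanur et al. (2019), seeks nearly optimal solutions, whereas here every equation must hold exactly. We borrow the scan and the idea of a reserve from Hassin and Zemel, and the idea of tracking an average solution from Karp, Motwani and Nisan.

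Section 2 states the results. Section 3 presents the algorithm and outlines its analysis. Section 4 proves the lower bounds, and Section 5 supplies the remaining proofs.

## 2. The Problem and the Thresholds

Let $m\to\infty$, write $\lambda=\log m$, and let $\omega\ge1$ be a constant. We consider instances satisfying

(a) $0\le a_i\le A$ for $i\in I$,

(b) $0\le b_j\le B$ for $j\in J$,

(c) $\sum a_i=\sum b_j=M=mA$,

(d) $M/B\ge m^{1/\omega}$,

(e) $|J|\le m^{\omega}$.

The capacities are *proper*: $\Pr[c_{ij}\le y\mid \mathcal E]\le y$ for every $y\ge0$ and every event $\mathcal E$ determined by the other capacities. Hassin and Zemel allow the bound $cy$. Rescaling reduces that case to ours, with load $cAB/M$.

The *flat instance* has $m$ rows of supply $A$, $N=M/B$ columns of demand $B$, and independent capacities uniform on $[0,1]$.

An algorithm knows $a$ and $b$ and reads columns one at a time, in any adaptive order. It *closes* a column that it has read by fixing its shipments irrevocably. A column is *open* between being read and being closed. An *$L$-buffer algorithm* never has more than $L+1$ open columns. An *$L$-lookahead algorithm* is an $L$-buffer algorithm that closes columns in the order read. Randomization and unlimited computation are allowed.

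Let $S_j$ be a sum of $j$ independent uniform variables on $[0,1]$, and put

$$F_j(z)=\Pr[S_j\le z],\qquad h_j(z)=E(z-S_j)^+ .$$

For $0<\rho<1/2$, let $\theta(\rho)$ be the positive root of $Ee^{\theta(\rho-S_1)}=1$, that is, of

$$\rho\theta=\log\frac{\theta}{1-e^{-\theta}} .$$

The right side is increasing and strictly concave, and starts from zero with slope $1/2$. Thus $\theta(\rho)$ and $\rho\theta(\rho)$ both decrease from $\infty$ to $0$, and $\rho\theta(\rho)\sim\log(1/\rho)$ as $\rho\to0$. Set

$$\ell(\rho)=\frac{\lambda}{\rho\,\theta(\rho)},\qquad R(\rho)=\rho\,\bigl(L+\ell(\rho)\bigr).$$

For $L\ge1$, define $\rho^\circ$ and $\rho^*$ by

$$R(\rho^\circ)=L/2,\qquad h_L\bigl(R(\rho^*)\bigr)=\rho^*. \tag{1}$$

Each equation has a unique root in $(0,1/2)$, because $\ell$ increases from $0$ to $\infty$ and $h_L(z)/z$ increases from $0$ to $1$.

**Theorem 1.** *Assume (a)–(e), let $L=L(m)\ge1$, and fix $0<\eta<1$.*

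*(i) If the load is at least $(1+\eta)\rho^\circ$, every $L$-buffer algorithm solves the flat instance with probability $o(1)$.*

*(ii) If the load is at most $(1-\eta)\rho^\circ$, a deterministic $L$-buffer algorithm solves every instance with proper capacities with probability $1-o(1)$. It takes $O(|I||J|)$ time and does not know the distribution.*

**Theorem 2.** *The same statements hold for $L$-lookahead algorithms, with $\rho^*$ in place of $\rho^\circ$.*

Time is counted in arithmetic operations, with parameters depending only on $m,L,\eta$ regarded as given. The next lemma evaluates the thresholds.

**Lemma 1.** *Let $\bar\rho$ be either threshold.*

*(i) If $L/\lambda\to\kappa\in(0,\infty)$, then $\bar\rho$ tends to the root $\rho_\kappa$ of $\kappa(1/2-\rho)\theta(\rho)=1$. If $L/\lambda\to\infty$, then $\bar\rho\to1/2$.*

*(ii) If $L=o(\lambda)$, then $\bar\rho\to0$ and $L=o(\ell(\bar\rho))$, and eventually $\bar\rho\ge\lambda^{-3}$ and $R(\bar\rho)\le L/2$. Moreover,*

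$$\rho^\circ\sim\frac{L}{2\log m}\,\log\frac{\log m}{L}.$$

*(iii) If $L$ is fixed, then*

$$\rho^*\sim\bigl((L+1)!\bigr)^{1/L}\left(\frac{L+1}{L}\cdot\frac{\log\log m}{\log m}\right)^{1+1/L}.$$

For example, with two open columns the threshold is $\frac12\log\log m/\log m$. It drops to $8(\log\log m/\log m)^2$ if the older column must always be closed first.

**Remark 1.** For $L=0$, the flat instance is solved with probability at most $e^{-B}$. Before the last column is read, its shipments are already forced to be numbers $r_i\ge0$ with sum $B$. They fit with probability $\prod(1-r_i)^+\le e^{-B}$.

**Remark 2.** Hassin and Zemel take $A=n^\alpha$, $B=n^\beta$, $M=n^\gamma$, $|I|\le n^\varepsilon$, and $|J|$ polynomial in $n$. For $\alpha,\beta\ge0$, their Theorem 1 requires

$$\gamma>\alpha+\beta+\max\{2\varepsilon/3,\ (\varepsilon+\beta)/2,\ \beta\}.$$

By Theorem 2, the condition $\gamma>\alpha+\beta$ suffices, even for a single pass with one column of lookahead. By Remark 1, if $\beta>0$ then no value of $\gamma$ suffices without that column.

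## 3. The Algorithm

We first treat a *normalized problem of level $\rho$*. It has at most $3m$ rows, with weights $0\le p_i\le2/m$ summing to 1. Write $\langle z\rangle=\sum p_iz_i$. There are $N$ columns, where $\lambda^2\le N\le m^\omega$, with demands $d_j\in[(1-1/\lambda)\rho,\rho]$. The capacities satisfy $U_{ij}\le c_{ij}\le1$, where the $U_{ij}$ are independent uniform variables that the algorithm does not see. We seek

$$0\le x_{ij}\le c_{ij},\qquad \langle x_{\cdot j}\rangle=d_j,\qquad \sum_jx_{ij}=\sum_jd_j .$$

Group the columns into $T=N/K$ consecutive *stages*, where $K$ is a constant dividing $N$. Let $D_t$ be the demand of stage $t$, let $C_{it}$ be the capacity of row $i$ in it, and put $\nu_t=\sum_{s>t}D_s$. The residual supplies $r_{it}$ after stage $t$ have average $\nu_t$. We usually omit the row index.

The algorithm tries to hold $r_t$ between a floor $f_t$ and a ceiling $e_t$. It also tries to hold $r_t$ below a *cover* $V_t$ computed from the open columns, even if this means going through the floor.

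```
Corridor (f, e, V)
  begin
    r_i = ν_0 for every row i
    for t = 1,...,T-1
      for every row i
        lo_i = min{C_it, (r_i - min{e_it, V_it})^+}
        hi_i = max{lo_i, min{C_it, (r_i - f_it)^+}}
      end for
      y = lo
      scan the rows, raising y_i up to hi_i, until <y> = D_t
      split y among the columns of stage t and close them
      r = r - y
    end for
    y = r; split y among the columns of stage T and close them
  end
```

When $K=1$ there is nothing to split. Otherwise, splitting is a flow problem with $K$ columns. The algorithm of Dinic (1970) solves it in $O(K^3m)$ time, since simple paths have length $O(K)$. The procedure succeeds if all splits exist and

$$\langle lo_t\rangle\le D_t\le\langle hi_t\rangle\quad\text{for all } t<T, \tag{2}$$

$$r_{T-1}\le C_T\quad\text{in every row}. \tag{3}$$

We use three settings of the parameters. The *narrow corridor around $g_t$* is given by $e_t=g_t+\sigma$ and $f_t=(g_t-\sigma)^+$. Fix $0<\eta<1/3$. In Settings 1 and 2, take

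$$K=1,\quad \tau=\frac{\eta}{100},\quad \sigma=\tau\rho,\quad k=\left\lceil\frac{(1+\eta/4)\lambda}{\log(1/\rho)}\right\rceil,\quad t_0=N-k,\quad H=\nu_{t_0}+\sigma,$$

and let $V_t=\infty$ for $t\le t_0$.

**Setting 1 (small buffer).** Read the last $L$ columns first and keep them open until their turn. Let $W$ be a row's total capacity in them, and put $w=W/\langle W\rangle$. For $t>t_0$, let $V_t=\sum_{j>\max\{t,N-L\}}c_j$. Use the narrow corridor around $g_t=\nu_t+(w-1)\psi_t$, where

$$\psi_t=\nu_t\quad(t\ge t_0),\qquad \psi_t=\bigl(\nu_{t_0}-(\nu_t-\nu_{t_0})/4\bigr)^+\quad(t<t_0).$$

**Setting 2 (short lookahead).** For $t\le t_0$, use the narrow corridor around $g_t=\nu_t$. For $t>t_0$, use

$$f_t=(1-\tau)\nu_t,\qquad e_t=\min\{H,\nu_t/\tau\},\qquad V_t=\sum_{t<j\le\min\{t+L,N\}}c_j .$$

**Setting 3 (logarithmic lookahead).** Here $L=\lfloor\kappa\lambda\rfloor$, and $\kappa>0$ and $0<\rho<\rho_\kappa$ are constants. Choose $\mu\in(\rho,1/2)$ with $\kappa(\mu-\rho)\theta(\rho)>1$. Let $K$ be a sufficiently large constant, and put

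$$\chi=(1/2-\rho)/2,\qquad \tau=\rho\chi/10,\qquad \sigma=\tau K,\qquad \Lambda=\lfloor L/K\rfloor-1 .$$

Use the narrow corridor around $g_t=\nu_t$. With $C_s=0$ for $s>T$, let

$$V_t=W_t+q_t,\qquad W_t=\sum_{t<s\le t+\Lambda}C_s,\qquad q_t=(\nu_t-\mu L)^+ .$$

Setting 1 gives an $L$-buffer algorithm, and the other two give $L$-lookahead algorithms. With running sums, each takes $O(mN)$ time.

**Lemma 2.** *Let $L=o(\lambda)$. For large $m$, Setting 1 at level $(1-\eta)\rho^\circ$ and Setting 2 at level $(1-\eta)\rho^*$ fail with probability at most $m^{-\eta/8}$. Under its own assumptions, Setting 3 fails with probability $m^{-\Omega(1)}$.*

**Outline of Proof.** When $\rho$ is small, some row has almost no capacity in its last $\ell(\rho)$ or so entries. The algorithm cannot tell which row this is. Over that final stretch it must therefore keep nearly every residual covered by capacity already seen, and the residuals start at about $R(\rho)$.

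A fixed reserve of $L$ columns covers an average of $L/2$, which gives the first equation in (1). A moving window loses its oldest column at each step. Restoring the cover then forces an average shipment of about $h_L(R(\rho))$, and this must fit within one column's demand $\rho$. That gives the second equation. The full proof is in Section 5.

**Proof of part (ii) of Theorems 1 and 2.** It suffices to treat loads at most $(1-3\eta)\bar\rho$.

*Choice of setting.* There is $\kappa_0>0$ such that the bounds for Settings 1 and 2 hold whenever $m$ is large and $L\le\kappa_0\lambda$. Otherwise we could select counterexamples with $L=o(\lambda)$. In this range use the level $\rho=(1-\eta)\bar\rho$.

For larger $L$, round $L/\lambda$ down to a point $\kappa$ of a fixed finite grid starting at $\kappa_0$, and use Setting 3 with $\rho=(1-\eta)\rho_\kappa$. Since $\rho_\kappa$ increases continuously to $1/2$, Lemma 1 lets us choose the grid so that $\rho\ge(1-2\eta)\bar\rho$ for large $m$.

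*Rows.* Discard zero supplies. Greedily merge the other rows into at most $2m+1$ groups, each of supply at most $A$. If row $i$ has share $s_i$ of its group's supply, give it that share of each shipment of the group. The group's capacity in column $j$ is then $\min_i c_{ij}/s_i$. These capacities are proper, by the union bound. Truncate them at 1 and treat the groups as rows.

Proper variables dominate independent uniform ones. To see this, reveal them in order. If $F$ is the conditional distribution function of the next variable $c$, choose $U$ uniformly in $[F(c-),F(c)]$. Then $U$ is uniform, is independent of the past, and satisfies $U\le F(c)\le c$.

*Columns.* Put $B_v=B(1-1/\lambda)^v$. For integers $0\le v<\omega\lambda^2$, let class $v$ consist of the columns with $B_{v+1}<b_j\le B_v$. Remove all classes with fewer than $\lambda^2+K$ members. From each other class, remove fewer than $K$ columns to make its size divisible by $K$. By (d) and (e), the removed and unclassified columns have total demand $O(\lambda^4B)=o(M)$.

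Read and close these columns first, one at a time, with

$$x_{ij}=b_j\,\frac{a_ic_{ij}}{\sum_{i'}a_{i'}c_{i'j}} .$$

By Hoeffding's inequality, all the denominators are at least $(1/2-o(1))M$ with probability $1-o(1)$. The load is bounded away from $1/2$, so these shipments respect the capacities. They use an $o(1)$ fraction of each supply.

Condition on these columns; the other capacities remain proper. Let $p_i$ be row $i$'s share of the remaining supply, so that $p_i\le(1+o(1))/m$ and $p_iB\le\rho$. Solve the classes one after another as normalized problems with $d_j=\rho b_j/B_v$, and multiply the shipments of row $i$ in class $v$ by $p_iB_v/\rho\le1$. Every demand is met, and row $i$ provides a share $p_i$ of each class, as required. There are $O(\lambda^2)$ classes, so Lemma 2 completes the proof. $\square$

## 4. Lower Bounds

We now prove part (i) of both theorems. Passing to a subsequence, assume that $L/\lambda$ has a limit in $[0,\infty]$ and that $L$ is either fixed or tends to infinity.

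If $L/\lambda\to\infty$, the load eventually exceeds $1/2+\eta/4$. The total capacity is then less than $M$ with probability $1-o(1)$. So assume $L=O(\lambda)$.

Scaling down all shipments turns an algorithm for one load into an algorithm for any smaller load. We may therefore take $\rho=(1+\eta)\bar\rho$, and decrease $\eta$ until $\rho$ is bounded away from $1/2$. Put $\delta=\eta/24$.

**Lemma 3.** *There are $q>0$ and an integer $k$, with $k\to\infty$ and $k=O(\lambda)$, such that for large $m$,*

$$\rho k-q\ge(1-3\delta)\rho\,\ell(\rho),\qquad F_k(q)\ge m^{-1+\delta/2}.$$

**Proof.** If $\rho\to0$, take $k=\lfloor(1-\delta)\ell(\rho)\rfloor$ and $q=\delta\rho k$. Then $F_k(q)\ge(\delta\rho)^k=m^{-1+\delta+o(1)}$.

Otherwise $\rho\to\rho_0\in(0,1/2)$. Put $\theta=\theta(\rho_0)$, $\phi(s)=\log Ee^{-sS_1}$ and $v=-\phi'(\theta)$. The strictly convex function $s\rho_0+\phi(s)$ vanishes at $0$ and at $\theta$, so $v<\rho_0$. Cramér's theorem gives

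$$k^{-1}\log F_k(vk)\to\theta v+\phi(\theta)=-\theta(\rho_0-v).$$

Take $k=\lfloor(1-\delta)\lambda/(\theta(\rho_0-v))\rfloor$ and $q=vk$. In both cases the first inequality follows by substitution. $\square$

Consider a moment at which at most $k$ columns are unread. Call a row *exposed* if its residual supply exceeds $q$ plus its total capacity in the open columns. Given the past, each exposed row independently has unread capacity at most $q$ with probability at least $F_k(q)$, and in that event the algorithm fails. If more than $m^{1-\delta/4}$ rows are exposed, success thus has conditional probability at most $\exp(-m^{\delta/4})$.

We may therefore assume that at most $m^{1-\delta/4}$ rows are exposed at each of a bounded number of specified moments. In a successful run, every residual at such a moment is $O(\lambda)$. Exposed rows then contribute $O(\lambda m^{-\delta/4})=o(\rho)$ to the average residual.

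**Proof of Theorem 1(i).** Stop just before the first of the last $k$ columns is read. Some number $j\le L$ of columns are open, and in a successful run the average residual is $\rho(k+j)$. With probability $1-o(1)$, every column has average capacity at most $1/2+m^{-1/3}$. Outside an event of probability $o(1)$, success therefore implies $\rho(k+j)\le j/2+q+o(1)$, and hence

$$\rho k-q\le L(1/2-\rho)+o(1).$$

But Lemma 3 and (1) give

$$\rho k-q\ge(1-3\delta)(1+\eta)\rho^\circ\ell(\rho^\circ)\ge(1+3\eta/4)\,L(1/2-\rho^\circ),$$

a contradiction. $\square$

**Proof of Theorem 2(i).** The columns are interchangeable, so number them in the order read. We may assume that columns $1,\dots,t+L$ have all been revealed when column $t$ is closed. Let $r_i(t)$ be the residual just after that, and put $W_i(t)=c_{i,t+1}+\dots+c_{i,t+L}$. For a constant integer $s\ge1$, let

$$t_1=N-L-k,\qquad t_2=t_1+s-1,\qquad Y_i=\min_{t_1\le t\le t_2}W_i(t).$$

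Residuals never increase. A row that is not exposed at any of the times $t_1,\dots,t_2$ therefore satisfies

$$r_i(t_2)\le\min\{r_i(t_1-L),\ Y_i+q\}. \tag{4}$$

The $Y_i$ are independent copies of a variable $Y$, and are independent of everything known at time $t_1-L$. In a successful run, the average residual is $\nu=\rho(k+2L)$ at that time and $\nu-\rho(L+s-1)$ at time $t_2$.

Condition on the history at time $t_1-L$. By Hoeffding's inequality and concavity, the average of the right side of (4) is at most $E\min\{\nu,Y+q\}+m^{-1/3}$ with probability $1-o(1)$. Outside an event of probability $o(1)$, success thus implies

$$E(\nu-q-Y)^+\le\rho(L+s-1)+o(\rho).$$

Put $R^*=R(\rho^*)$ and $z=(1+3\eta/4)R^*$. Lemma 3 gives $\nu-q\ge(1-3\delta)R(\rho)+\rho L\ge z+\rho L$. It remains to choose $s$ so that

$$E(z+\rho L-Y)^+\ge\rho(L+s). \tag{5}$$

We use Lemma 4, which is proved in the next section.

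*Case 1: $L$ is fixed.* Here $z\to0$, so Lemma 4(i) gives

$$h_L(z)=(1+3\eta/4)^{L+1}\rho^*\ge(1+\eta/4)\rho .$$

Let $X_t=(z-W_1(t))^+$ for $t_1\le t\le t_2$. Then

$$\max_tX_t\ge\sum_tX_t-\sum_{t<t'}X_t\mathbf 1\{X_{t'}>0\}.$$

The event $X_{t'}>0$ requires $c_{1,t'+L}<z$, and this entry is independent of $X_t$. Hence $E(z-Y)^+\ge s(1-sz)h_L(z)$. Taking $s=\lceil8L/\eta\rceil$ proves (5).

*Case 2: $L\to\infty$.* Take $s=1$ and $\xi=\eta/4$. If $R^*\le(1-\xi/2)L/2$, Lemma 4(iv) gives

$$h_L(z)\ge\tfrac12e^{\xi^2L/8}\rho^*\ge\rho(L+1).$$

Otherwise $z\ge(1+\xi)L/2$, and so $h_L(z+\rho L)\ge\rho L+\xi L/2\ge\rho(L+1)$. $\square$

## 5. Proofs of Lemmas 1 and 2

We begin with some facts about uniform sums.

**Lemma 4.** *Let $j\ge1$ and $z\ge0$.*

*(i) $F_j(z)\le z^j/j!$ and $h_j(z)\le z^{j+1}/(j+1)!$, with equality for $z\le1$. In particular, $\sum_{j\ge1}h_j(jx)=O(x^2)$ as $x\to0$.*

*(ii) For $0\le x\le1/2$, both $F_j(jx)$ and $h_j(jx)/j$ are at most $e^{-2(1/2-x)^2j}$.*

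*(iii) $h_j(z)/z^2$ is nondecreasing on $(0,j/2]$, and $h_j(j/2)\ge1/8$.*

*(iv) If $0<\xi\le1$ and $z\le(1-\xi/2)j/2$, then $h_j((1+\xi)z)\ge\frac12e^{\xi^2j/8}h_j(z)$.*

**Proof.** We have $h_j(z)=\int_0^zF_j$. Part (i) follows from the volume of a simplex, and part (ii) from Hoeffding's inequality. The density of $S_j$ is symmetric and log-concave, hence nondecreasing on $[0,j/2]$. This gives the first claim of (iii). The second follows from Jensen's inequality, since $h_1(1/2)=1/8$.

For (iv) we pass to logarithmic coordinates, as in Cordero-Erausquin, Fradelizi and Maurey (2004):

$$F_j(e^u)=\int_{(-\infty,0]^j}\mathbf 1\Bigl\{\log\sum e^{v_i}\le u\Bigr\}\,e^{\sum v_i}\,dv .$$

The integrand is log-concave in $(u,v)$, and marginals of log-concave functions are log-concave (Prékopa, 1973). Therefore $F_j((1+\xi)x)/F_j(x)$ is nonincreasing in $x$. At $x=(1-\xi/2)j/2$, the numerator is at least $1/2$ and the denominator is at most $e^{-\xi^2j/8}$. Integrating over $0\le x\le z$ proves (iv). $\square$

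We also use Lundberg's inequality, which is the maximal inequality for the martingale $e^{\theta(x)(xj-S_j)}$. For $0<x<1/2$ it states that

$$\Pr\Bigl[\sup_j\,(xj-S_j)>z\Bigr]\le e^{-\theta(x)z}. \tag{6}$$

**Proof of Lemma 1.** Let $L/\lambda\to\kappa\in[0,\infty]$. For fixed $\rho$, we have $R(\rho)/L\to\rho+1/(\kappa\theta(\rho))$. If this limit is below $1/2$, then $h_L(R(\rho))\to0$ by Lemma 4(ii). If it is above $1/2$, then $h_L(R(\rho))\ge R(\rho)-L/2\to\infty$. This proves (i), and shows that $\bar\rho\to0$ when $\kappa=0$.

Now let $\kappa=0$, so that $\ell(\bar\rho)\sim\lambda/\log(1/\bar\rho)=o(\lambda)$. By (1) and Lemma 4(i),

$$\frac{L+\ell(\rho^\circ)}{L}=\frac1{2\rho^\circ},\qquad \frac{L+\ell(\rho^*)}{L+1}\ge\frac{(\rho^*)^{1/(L+1)}}{e\rho^*}\ge\frac1{e\sqrt{\rho^*}} .$$

These relations give $L=o(\ell(\bar\rho))$ and $\bar\rho\ge\lambda^{-3}$. Lemma 4(iii) gives $R(\rho^*)\le L/2$. Also $\rho^\circ/\log(1/\rho^\circ)\sim L/(2\lambda)$, and inverting this completes (ii).

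If $L$ is fixed, then $R(\rho^*)\to0$, and (1) becomes $(\rho^*)^L\ell(\rho^*)^{L+1}\sim(L+1)!$. Taking logarithms gives $\log(1/\rho^*)\sim(1+1/L)\log\lambda$. Substituting back gives (iii). $\square$

**Proof of Lemma 2.** Put $G=\rho/\tau$ in Settings 1 and 2, and $G=\rho K$ in Setting 3. In each row define the Lindley recursion

$$Z_0=0,\qquad Z_t=\Bigl(Z_{t-1}+G-\sum_{j\text{ in stage }t}U_j\Bigr)^+ .$$

Thus $Z_t$ is the largest sum of increments over a possibly empty interval ending at $t$, and $EZ_t\le\sum_{j\ge1}h_{jK}(jG)$.

*Step 1: Averages.* Let $\varphi$ be a function of one row of $U$, with values in $[0,\lambda^3]$. Since $\sum p_i^2\le2/m$, Hoeffding's inequality gives

$$|\langle\varphi\rangle-E\varphi|\le m^{-1/3}=o(\rho^2),$$

except with probability $2\exp(-m^{1/3}/\lambda^6)$. By (6), all the $Z_t$ are at most $\lambda^3$ except with superpolynomially small probability, so the upper estimate applies to them too.

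Below we estimate polynomially many averages. Each time, we first replace $c$ by $U$ using monotonicity, and then apply this bound. We assume from now on that all these estimates hold.

*Step 2: Deterministic bounds.* In Setting 1, we have $L/2-o(1)\le\langle W\rangle\le L$, so $W/L\le w\le3$. Also $\langle g_t\rangle=\nu_t$, $g_T=0$, and $g_0=\nu_0$ because $k=o(N)$. The decrement $g_{t-1}-g_t$ lies in $[D_t/2,5D_t/4]$ for $t\le t_0$, and equals $wD_t$ afterwards.

In every setting, then, $0\le f_t\le e_t$, the floor is nonincreasing, $e_{t-1}-e_t\le G$, and $f_0\le r_0\le e_0$. We prove (2) by induction on $t$. While the procedure runs,

$$\min\{r_{t-1},f_t,V_t\}\le r_t\le\max\bigl\{r_{t-1}-C_t,\ \min\{e_t,V_t\}\bigr\}. \tag{7}$$

Writing $\underline V_t=\min_{1\le s\le t}V_s$, we obtain

$$\min\{f_t,\underline V_t\}\le r_t\le e_t+Z_t. \tag{8}$$

Moreover,

$$lo_t\le(r_{t-1}-e_t)^++(e_t-V_t)^+. \tag{9}$$

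Suppose that the corridor is narrow at $t$. Apply the identity $x^+=x+(-x)^+$ to the first term of (9), and use the bound $hi_t\ge(r_{t-1}-f_t)-(r_{t-1}-f_t-C_t)^+$. With (8), these give

$$\langle lo_t\rangle\le D_t-\sigma+\langle(e_t-f_{t-1})^+\rangle+2\langle(e_t-\underline V_t)^+\rangle, \tag{10}$$

$$\langle hi_t\rangle\ge D_t+\sigma-\langle(\sigma-g_t)^+\rangle-\langle Z_{t-1}\rangle-\langle(G+2\sigma-C_t)^+\rangle. \tag{11}$$

In Settings 1 and 2, the last two averages in (11) are $O(\rho^2)$ for all $t$, by Lemma 4(i). Lemma 1 also gives $H\sim\rho k\sim(1-\eta)(1+\eta/4)R(\bar\rho)$, so

$$H\le(1-3\eta/4)R(\bar\rho). \tag{12}$$

*Step 3: Condition (2) in Setting 1.* For $t<T$, both $(e_t-f_{t-1})^+$ and $(\sigma-g_t)^+$ are at most $2\sigma$, and both vanish when $w\ge3\tau$. Rows with $w<3\tau$ have weight at most $F_L(3\tau L)+o(1)\le1/10$.

It remains to bound $(e_t-\underline V_t)^+$, where now $\underline V_t=V_t$. For $t_0<t\le N-L$, (12) gives $g_t\le(1-\eta/2)W$. The term is then at most $(\sigma-\eta W/2)^+$, whose average is $O(\rho^2)$. For $t=N-j$ with $1\le j<L$, we have $e_t\le Gj$, and the average is $O(\rho^2)$ by Lemma 4(i). Since $\rho^2=o(\sigma)$, (10) and (11) imply (2).

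*Step 4: Condition (2) in Setting 2.* For $t\le t_0$, all the error terms in (10) and (11) are zero or $O(\rho^2)$. So let $t_0<t<N$, and note that $\nu_{t-1}\le3\nu_t$. By (12) and Lemma 4(iii),

$$h_L(H)\le(1-3\eta/4)^2\rho^*\le(1-0.4\eta)\rho .$$

If the window $V_t$ has only $j<L$ columns, then $e_t\le Gj$. Hence the second term of (9) always has average at most $(1-0.4\eta)\rho+O(\rho^2)$.

If $e_t=e_{t-1}$, the first term of (9) is at most $Z_{t-1}$. Otherwise $e_t=\nu_t/\tau<H$. Writing $\nu=\nu_{t-1}$, we then have $\nu\le3\tau H$, $t-1>t_0$ and $f_{t-1}\le e_t/2$. By (8) and the convexity of $x\mapsto(x-e_t)^+$,

$$(r_{t-1}-e_t)^+\le Z_{t-1}+\frac{e_{t-1}-e_t}{e_{t-1}-f_{t-1}}(r_{t-1}-f_{t-1})^+\le Z_{t-1}+\frac{6\rho}{\nu}(r_{t-1}-f_{t-1})^+ .$$

Again by (8), $(f_{t-1}-r_{t-1})^+\le\sum_{t_0<s<t}(\nu-V_s)^+$. A shortened window of $j$ columns in this sum has $\nu\le j\rho$. Therefore

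$$\langle(r_{t-1}-f_{t-1})^+\rangle\le\tau\nu+kh_L(\nu)+O(\rho^2)\le\tau\nu+k\rho(\nu/H)^2+O(\rho^2)\le6\tau\nu .$$

Altogether,

$$\langle lo_t\rangle\le(1-0.4\eta+36\tau+o(1))\rho<D_t .$$

For the other half of (2), put $z=(r_{t-1}-f_t)^+$ and $X=3\nu_t/\tau\ge e_{t-1}$. Then $z\le X+Z_{t-1}$ and $\langle z\rangle\ge D_t+\tau\nu_t$. Rows with $c_t<\sqrt\rho$ have weight at most $2\sqrt\rho$, so

$$\bigl\langle\min\{z,X\}\,\mathbf 1\{c_t\ge\sqrt\rho\}\bigr\rangle\ge D_t+\tau\nu_t-O(\rho^2)-2\sqrt\rho\,X\ge D_t+\tau\nu_t/2 .$$

When $c_t\ge\sqrt\rho$, we have $hi_t\ge\min\{z,X\}\min\{1,\sqrt\rho/X\}$. Thus

$$\langle hi_t\rangle\ge\min\{D_t,\ \tau^2\sqrt\rho/6\}=D_t .$$

*Step 5: Condition (3) in Settings 1 and 2.* For $t>t_0$ we have $V_t\le c_{t+1}+V_{t+1}$, and $V_{N-1}=c_N$. By (7), once $r_t\le V_t$ holds at some $t>t_0$, it continues to hold. A row violating (3) must therefore ship its full capacity at every stage $t_0<t<N$. Consequently

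$$\sum_{j>t_0}U_j<r_{t_0}\le Gk+Z_{t_0}.$$

For some $j\ge k$, the last $j$ entries of this row of $U$ then sum to less than $Gj$. This has probability at most

$$\sum_{j\ge k}\frac{(Gj)^j}{j!}\le2(3G)^k=m^{-1-\eta/4+o(1)} .$$

A union bound over the rows completes the proof for Settings 1 and 2.

*Step 6: Condition (2) in Setting 3.* For $t<T$, the terms $(e_t-f_{t-1})^+$ and $(\sigma-g_t)^+$ vanish. Put

$$\Delta=\sum_{j\ge1}h_{jK}\bigl((\rho+2\tau)jK\bigr).$$

By Lemma 4(ii), $\Delta\to0$ as $K\to\infty$. Both $\langle Z_t\rangle$ and $\langle(G+2\sigma-C_t)^+\rangle$ are at most $\Delta+o(1)$.

The same bound holds for $\langle(e_t-\underline V_t)^+\rangle$. To see this, bound the term by $\sum_{s\le t}(e_t-q_s-W_s)^+$ and note that

$$e_t-q_s\le\mu L+\sigma-(\nu_s-\nu_t).$$

Only $O(L)$ full windows can contribute, each with expectation at most $h_{\Lambda K}(\mu L+\sigma)=e^{-\Omega(L)}$. A shortened window of $j$ stages has $e_t\le(\rho+\tau)jK$, so these windows contribute at most $\Delta$ in total.

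Take $K$ so large that $\Delta<1$ and $\sigma\ge2$. Then (10) and (11) give (2).

*Step 7: Condition (3) in Setting 3.* Put $u_t=r_t-W_t$. By (7),

$$u_t\le\max\{u_{t-1}-C_{t+\Lambda},\ q_t\},$$

and (3) says that $u_{T-1}\le0$. If it fails, then either $\nu_0>\sum_tC_t$, or $q_s>\sum_{t>s+\Lambda}C_t$ for some $s$.

The first event has probability at most $F_N(\rho N)=e^{-\Omega(\lambda^2)}$. In the second, put $j=(T-s-\Lambda)K$, so that $q_s\le(\rho j-(\mu-\rho)L)^+$. Then $j>0$, and the last $j$ entries of the row of $U$ sum to less than $\rho j-(\mu-\rho)L$. By (6), the probability that this occurs for some $j$ is at most

$$e^{-\theta(\rho)(\mu-\rho)L}=m^{-1-\Omega(1)} .$$

A union bound over the rows gives (3).

*Step 8: Splitting in Setting 3.* Consider a stage $t$, whose row totals satisfy $0\le y\le C_t$ and $\langle y\rangle=D_t$. For a set $Q$ of its columns, let $c(Q)$ be a row's capacity in $Q$ and let $d(Q)$ be the demand of $Q$. By the supply–demand theorem of Gale (1957), a split exists if and only if

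$$\langle\min\{y,c(Q)\}\rangle\ge d(Q)\quad\text{for every }Q. \tag{13}$$

Call a row *regular* if $|y-\rho K|\le5\tau K$ and $C_t\ge(1/2-\tau)K$. By (8), Step 6 and Markov's inequality, the rows with $|r_s-\nu_s|>2\sigma$ have weight at most $2/\sigma$, for each of $s=t-1$ and $s=t$. (There are no such rows at $s=0$ or $s=T$.) The irregular rows therefore have weight at most $4/\sigma+e^{-2\tau^2K}+o(1)$. This is at most $\tau$ when $K$ is large.

Suppose first that $|Q|\ge(1-\chi)K$. A regular row has $c(Q)\ge(1/2-\tau-\chi)K\ge y$, and every row has $y-c(Q)\le K-|Q|$. The left side of (13) is thus at least $D_t-\tau(K-|Q|)\ge d(Q)$.

Now let $1\le j=|Q|\le j_0=\lfloor(1-\chi)K\rfloor$, and put $z=(\rho-5\tau)K$. Since $(1-\chi)/2>\rho$, Lemma 4(ii) gives $h_{j_0}(z)\le\tau K$ for large $K$. For nested partial sums, $\min\{z,S_j\}\ge(S_j/S_{j_0})\min\{z,S_{j_0}\}$. Exchangeability therefore yields

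$$E\min\{z,S_j\}\ge\frac j{j_0}\bigl(z-h_{j_0}(z)\bigr)\ge j(\rho-6\tau)(1+\chi)\ge j(\rho+2\tau).$$

Discarding the irregular rows costs at most $\tau j$. The left side of (13) is hence at least $j(\rho+\tau)-o(1)\ge d(Q)$. All splits exist, and the lemma is proved. $\square$
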